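# Forgetting the Group Label: A Short Proof of Surrogate Optimality in A/B Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sakhi, Gilotte and Rohde introduced a family of unbiased, importance-weighted estimators for A/B tests and identified the member with the smallest variance surrogate. We give a simpler proof of this result. Average the coefficient of a logged reward over the two groups that could have produced it. The answer is the same for every estimator in the family. This one-line calculation gives unbiasedness and the formula for the optimal estimator, and optimality follows because a variance is nonnegative. The proof allows unequal groups, non-Markovian dynamics, random horizons and policies with different supports. Rescaling one propensity gives the misspecification-aware version.

## 1 Introduction

An A/B test compares two decision policies by running them on separate groups of users. The difference-in-means estimator adds the rewards of one group and subtracts those of the other. It does so even for rewards that both policies were equally likely to produce, although these contribute only noise.

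Sakhi, Gilotte and Rohde [11] use propensities to reduce this noise. They attach an unbiased estimator to each bounded weight transform $f$ with $f(0)=-1$, and measure its accuracy by a second-moment surrogate $S_f$. Their main result [11, §4.3] is that $S_f$ is minimized by
$$f^\star(x)=\frac{x-1}{n_r x+1},$$
where $n_r$ is the ratio of the group sizes. They prove unbiasedness by a change of measure, then find $f^\star$ by differentiating the surrogate and solving the stationarity equation. A second optimization handles misspecified propensities.

**Contributions.** We replace these steps with one identity, Equation (7) below. There is no derivative, no equation to solve and no candidate to guess, and unbiasedness needs no separate calculation. The proof uses no result from [11] or elsewhere. It also gives the exact excess surrogate of every competitor, and hence uniqueness. The earlier arguments are already short and the estimator is known, so what is new here is only the proof.

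**Related Work.** The optimal estimator is an instance of the balance heuristic of Veach and Guibas [12], used for multiple logging policies by Agarwal et al. [1]. Its second-moment optimality is classically proved by Lagrange multipliers or Cauchy–Schwarz. Rowan and Khisti [10, Theorem 3] give a short verification: they start from the known optimum, perturb it, and check that the cross term vanishes. These arguments concern weights that split an integrand into fractions summing to one. Applying them here takes a reparametrization and an extra case, because the integrand vanishes where the policies agree, while the coefficients of difference-in-means do not.

For one-step A/B tests with equal groups, Konishi, Ushiku and Saito [8] obtain the same estimator by differentiation and prove unbiasedness separately. The closest calculation to ours is that of Jeunen [5, §3.1]. In the one-step setting, he averages the *squared* difference-in-means weight over the group assignment and compares it algebraically with the squared mixture weight. We average the weight itself, which removes that algebra and treats all transforms at once.

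Averaging out irrelevant randomness is the idea of Rao [9] and Blackwell [2]. Its application to the component label in mixture importance sampling is also known; see Douc et al. [3]. Our observation is that all the unbiased estimators of [11] have the same average, reward by reward. Minimizing the exact variance is a different problem, whose solution depends on the rewards [4, 6, 7].

## 2 Setting

We use the model of [11]. At time $t$, a user in state $s_t$ receives an action $a_t\sim\pi(\cdot\mid s_t)$ and returns a reward $r_t\in[0,1]$ drawn from $P(\cdot\mid s_t,a_t)$. The next state is drawn from a kernel $\mathcal K(\cdot\mid s_1,\dots,s_t,a_t)$. The interaction ends at the time $T$ when a terminal state is reached. For continuous actions, $\pi(a\mid s)$ is a density with respect to a base measure $da$.

The prefix $\tau_t=(s_1,a_1,\dots,s_t,a_t)$ has propensity $\pi(\tau_t)=\prod_{l\le t}\pi(a_l\mid s_l)$. We call $z=(\tau_t,r_t)$, for $t\le T$, a *record*. The law of a record is its propensity times the factor
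$$d_0(ds_1)\,da_1\,\mathcal K(ds_2\mid s_1,a_1)\cdots da_t\,P(dr_t\mid s_t,a_t),$$
where $d_0$ is the initial law. This factor does not involve the policy. It defines a measure $\mu$ on records of all lengths, with
$$\mathbb E_\pi\sum_{t=1}^T\phi(\tau_t,r_t)=\int\pi(\tau)\,\phi(\tau,r)\,d\mu \tag{1}$$
for nonnegative or integrable $\phi$.

**A/B Testing.** Policies $\pi_A$ and $\pi_B$ are run on $n_A$ and $n_B$ independent users, and $n_r=n_A/n_B$. The values $V(\pi)=\mathbb E_\pi\sum_t r_t$ of both policies are finite. Write $p=\pi_A(\tau)$ and $q=\pi_B(\tau)$. By (1), the improvement is
$$\mathcal I=V(\pi_A)-V(\pi_B)=\int(p-q)\,r\,d\mu. \tag{2}$$

**Estimators.** Each logged record carries a *label*, $A$ or $B$, naming its group. A bounded measurable $f:[0,\infty]\to\mathbb R$ assigns it the coefficient
$$c_f(A)=\frac{p-q(1+f)}{n_A\,p}\qquad\text{or}\qquad c_f(B)=\frac{f}{n_B}, \tag{3}$$
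where $f$ is evaluated at $p/q$. The estimator and variance surrogate of [11] are
$$\hat{\mathcal I}_f=\sum c_f\,r,\qquad S_f=\mathbb E\sum c_f^2\,r^2,$$
with sums over all logged records of both groups. We call $f$ *admissible* if $f(0)=-1$. The choice $f\equiv-1$ gives difference-in-means.

In the notation of [11], $w_A=p/q$ and $w_B=q/p$. The displayed definition there interchanges the two ratios; we follow the convention that its estimators and proofs require.

## 3 Motivating Example

Let $n_A=n_B=n$. Difference-in-means multiplies a reward by $+1/n$ or $-1/n$ according to its label. In an A/A test, the record says nothing about the label. The sign is then a fair coin, and averaging over it gives the exact answer, zero.

For general policies, a given record arises in the two groups at rates proportional to $p$ and $q$. Its average coefficient is therefore
$$\frac{p}{p+q}\cdot\frac1n-\frac{q}{p+q}\cdot\frac1n=\frac1n\,f^\star(p/q).$$
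Forgetting the label thus turns difference-in-means into the optimal estimator. We now show that it does the same to every admissible estimator.

## 4 Averaging Over the Label

### 4.1 Construction of the average

Fix a record and put $m=n_Ap+n_Bq$. Records with $m=0$ almost surely do not occur, and we discard them. Let $\langle\cdot\rangle$ denote expectation over a coin that shows $A$ with probability $n_Ap/m$ and $B$ otherwise:
$$m\,\langle c\rangle=n_Ap\;c(A)+n_Bq\;c(B). \tag{4}$$
A label of probability zero contributes nothing. Applying (1) to each user and adding gives
$$\mathbb E\,\hat{\mathcal I}_f=\int\langle c_f\rangle\,r\,m\,d\mu,\qquad S_f=\int\langle c_f^2\rangle\,r^2\,m\,d\mu. \tag{5}$$
The first integral converges absolutely, since $m\langle|c_f|\rangle\le p+q+2q\|f\|_\infty$ and both values are finite. The second takes values in $[0,\infty]$. Only linearity of expectation is used, so dependence within a trajectory plays no role.

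### 4.2 The surrogate-optimal estimator

**Proposition 1 (Unbiasedness and surrogate optimality).** *Let $h=(p-q)/m$. For every admissible $f$, the estimator $\hat{\mathcal I}_f$ is unbiased for $\mathcal I$, and*
$$S_f=\int h^2r^2\,m\,d\mu+\int\big\langle(c_f-h)^2\big\rangle\,r^2\,m\,d\mu. \tag{6}$$
*The transform $f^\star(x)=(x-1)/(n_rx+1)$ is admissible and makes the second term zero. It therefore minimizes $S_f$, and its estimator is $\hat{\mathcal I}_{f^\star}=\sum h\,r$.*

*Proof.* Substituting (3) into (4) gives
$$m\,\langle c_f\rangle=\big[p-q(1+f)\big]+qf=p-q. \tag{7}$$
This includes $p=0$, where label $A$ is absent and the bracket vanishes because $f(0)=-1$. By (2) and (5), $\hat{\mathcal I}_f$ is unbiased.

Equation (7) says that $c_f$ has mean $h$ for every admissible $f$. A second moment is the squared mean plus the variance, so $\langle c_f^2\rangle=h^2+\langle(c_f-h)^2\rangle$. Inserting this into (5) gives (6).

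Finally, $c_f(B)=h$ reads $f=n_Bh=f^\star(p/q)$, and $f^\star$ is bounded with $f^\star(0)=-1$. Since the mean is $h$, we also have $c_{f^\star}(A)=h$ whenever $A$ has positive probability. The variance term is thus zero. ∎

Writing out $h$ in each group recovers the form stated in [11]:
$$\hat{\mathcal I}_{f^\star}=\frac1{n_B}\sum_{\text{label }B}\frac{w_A-1}{n_rw_A+1}\,r+\frac1{n_A}\sum_{\text{label }A}\frac{1-w_B}{1+w_B/n_r}\,r.$$

**Uniqueness.** The first term of (6) is finite, because $|h|\le1/\min(n_A,n_B)$ and $r^2\le r$. Any admissible minimizer must therefore make the second term zero, so its estimator equals $\hat{\mathcal I}_{f^\star}$ almost surely.

### 4.3 Misspecified propensities

To guard against errors in the propensities, [11, §4.4] minimizes
$$S_f+\mathbb E_{\pi_B}\sum_{t=1}^T\kappa(\tau_t)\,(1+f)^2\,r_t^2. \tag{8}$$
There, $\kappa=\lambda T\Delta(\tau_t)^2$ for a fixed horizon $T$, a parameter $\lambda\ge0$ and a noise model $\Delta$. We allow any finite measurable $\kappa\ge0$. As in [11], $f$ may now depend on the whole prefix. It is admissible if it is bounded and equals $-1$ where $p=0$. The penalty turns out to act only by discounting $q$.

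**Proposition 2 (Misspecification-aware optimum).** *With $x=p/q$ and $\gamma=n_A\kappa$, the objective (8) is minimized over admissible $f$ by*
$$f=\frac{(1-\gamma)x-1}{(n_r+\gamma)x+1}.$$

*Proof.* Put $\theta=1+n_B\kappa$, $q'=q/\theta$ and $g=\theta(1+f)-1$. Then
$$q(1+f)=q'(1+g),\qquad qf^2+n_B\kappa\,q(1+f)^2=q'g^2+(q-q').$$
Hence the $\mu$-integrand of (8) is the unpenalized integrand for $(p,q',g)$, plus the term $(q-q')r^2/n_B$, which does not involve $f$. Also, $f=-1$ exactly when $g=-1$.

The proof of Proposition 1 minimizes the unpenalized integrand record by record, for any two nonnegative numbers in place of $p$ and $q$. So $g=f^\star(p/q')=f^\star(\theta x)$ is optimal. Since $n_r\theta=n_r+\gamma$, this means
$$1+f=\frac{1+f^\star(\theta x)}{\theta}=\frac{(1+n_r)x}{(n_r+\gamma)x+1},$$
which is the stated formula. It takes values in $[-1,1/n_r]$ and equals $-1$ at $x=0$, so it is admissible. ∎

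### 4.4 Scope of the result

**The condition at zero.** Restricting Proposition 1 to admissible transforms loses nothing. Let $\rho=\int_{\{p=0\}}q\,r\,d\mu$. For an arbitrary bounded $f$, the right side of (7) gains the term $q(1+f(0))$ on $\{p=0\}$, so the bias is $(1+f(0))\rho$.

- If $\rho=0$, as under common support, then $f(0)$ affects neither the estimator nor the surrogate. In this case $f^\star$ is optimal among all bounded transforms.
- If $\rho>0$, the admissible transforms are exactly the unbiased ones. The restriction is then necessary: resetting $f^\star(0)$ to $0$ lowers the surrogate by $n_B^{-1}\int_{\{p=0\}}q\,r^2\,d\mu>0$.

**Surrogate and variance.** Like the theorem of [11], Proposition 1 concerns the surrogate, and it fails for the total variance. Take one step, two actions, $r\equiv1$, $\pi_A=(2/3,1/3)$ and $\pi_B=(1/3,2/3)$. Difference-in-means is identically zero, while $\hat{\mathcal I}_{f^\star}$ is not constant.

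The proof does show that $f^\star$ exactly minimizes the part of the variance due to reward noise. Given all states and actions, the rewards are independent, with variances $\sigma^2(s_t,a_t)$. For admissible $f$, therefore,
$$\mathbb E\,\operatorname{var}\big(\hat{\mathcal I}_f\mid\text{states, actions}\big)=\int\langle c_f^2\rangle\,\sigma^2m\,d\mu\ \ge\ \int h^2\sigma^2m\,d\mu,$$
with equality at $f^\star$.

## 5 Conclusion

All admissible estimators give a logged reward the same coefficient on average. They differ only in how much that coefficient fluctuates with the group label, and the surrogate charges for exactly this fluctuation. The optimal estimator is the one that ignores the label.
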